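# Matched Model-based Policy Search: The Minimax Price of Modeling Only What the Policy Affects

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-aware model learning requires a transition model to be accurate only downstream of the decisions being optimized. Existing batch guarantees pay for this weak requirement with trajectory-wise importance weights, which can grow exponentially with the horizon $H$, or with extra knowledge of the data distribution. In this paper, we determine its minimax cost. We introduce Matched Model-based Policy Search (MMPS), which compares two models on logged transitions matched one-to-one with real states from which both models reach them. Suppose that each policy has its own model with error $\varepsilon$ along its trajectories, and that the data cover one comparator with concentrability $C$. From $2n$ trajectories, MMPS competes with that comparator up to an error of order

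$$H\sqrt{\varepsilon^2+C(\ell+\varepsilon^2V)/n+CI\ell/n^2}.$$

Here $\ell$ is the log-size of the policy and model classes, $V$ is an effective volume of the data, and $I$ measures how much the dynamics remember of the state at which the model takes over. For long horizons and $n\le CV$, we prove a lower bound that matches this rate up to factors polynomial in $H$ and $\log V$. Both bounds extend to policy gradient estimation.

## 1 Introduction

A simple transition model is rarely right everywhere, but it is often right where a particular policy goes. D'Oro et al. (2020) took this observation one step further. If the agent's behavior is frozen in some region, real trajectories already describe how that region is crossed, so the model is needed only after the first decision that can be improved. Their algorithm, GAMPS, fits a separate model for each policy by weighted maximum likelihood.

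Whether such a model class makes batch learning statistically easy has remained unclear. GAMPS locates the relevant transitions through products of importance ratios, and its analysis assumes that these products have bounded second moments. Under such an assumption, model-free importance sampling already works. The case of interest is the one in which the products are exponentially large, although the data cover the states and actions of a good policy. The guarantees known for this case use a globally correct model (Uehara and Sun 2022), a class of density ratios (Voloshin, Jiang, and Yue 2021), or an estimate of the state-action density of the data (Dong et al. 2023).

In this paper, we remove these requirements and identify the cost of doing so. There are three findings.

1. With a fixed initial state, it suffices that each policy has a model that is exact on its own trajectories. The rate is then that of a well-specified class, whatever the size of the state space.
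2. Leaving the frozen region unmodeled has a price. It adds $\sqrt{CI\ell}/\alpha$ trajectories at accuracy $\alpha$, up to horizon factors, where $I$ is a $\chi^2$-information of the dynamics. Noise in the dynamics can make $I$ small.
3. A local error $\varepsilon$ acts like $\varepsilon^2V$ additional parameters.

After fixing the notation (Section 2), we define hand-over models and bound their error through the occupancy that two models share (Section 3). Section 4 turns this bound into an algorithm. Section 5 gives its finite-sample guarantee and the minimax rate. We then discuss earlier work (Section 6) and describe the instances behind the lower bound (Section 7). All proofs are in Appendix A.

## 2 Preliminaries

We consider a Markov Decision Process with horizon $H$, a finite action set, and a finite state space divided into layers $\mathcal S_0,\dots,\mathcal S_H$. These sets can be arbitrarily large. We write $x=(s,a)\in\mathcal X$ for a non-terminal state-action pair, $x_t=(s_t,a_t)$, and $p_x=p(\cdot|x)$. The initial distribution and the kernel $p$ are unknown.

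The return $r(\tau)\in[0,1]$ is a known function of the trajectory, and $J(\pi)$ is its expectation under $\pi$. For a differentiable policy $\pi_\theta$ with $\theta\in\mathbb R^d$, the gradient is $\nabla J(\theta)=\mathbb E[r(\tau)\Psi(\tau)]$, where $\Psi(\tau)=\sum_t\nabla\log\pi_\theta(a_t|s_t)$.

The learner has a finite class $\Pi$ of Markov policies, a finite class $\mathcal P$ of kernels, and $2n$ independent trajectories of a Markov behavior policy $\pi_b$. From each of the last $n$ trajectories, we keep one transition $(x_j,s_j')$ at a uniformly random time. We call these the *logged transitions*. The pairs $x_j$ are independent with law $\mu(x)=\frac1H\Pr^{\pi_b}(x_t=x)$, where $t$ is the layer of $x$.

We write $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ and use the inequalities $\mathrm{TV}\le\sqrt2\,h$ and $2h^2\le \mathrm{KL}$. The letters $c,c'$ denote positive universal constants.

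## 3 Hand-over Models

Let $F$ be a known set of non-terminal states outside which every $\pi\in\Pi$ coincides with $\pi_b$. Taking all non-terminal states is always allowed. The *hand-over time* $\sigma$ is the first visit to $F$, with $\sigma=H$ if there is none. The *prefix* $(s_0,a_0,\dots,s_\sigma)$ has the same law under $\pi_b$ and under every $\pi\in\Pi$. We write $\lambda$ for the law of the *hand-over state* $z=s_\sigma$.

**Definition 3.1.** For $\pi\in\Pi$ and a kernel $q$, let $P^{\pi,q}$ be the law of a real prefix continued with $\pi$ and $q$. The *local error* $\varepsilon(\pi)$ is defined by

$$\varepsilon(\pi)^2=\min_{q\in\mathcal P}\mathrm{KL}(P^{\pi,p}\|P^{\pi,q})=\min_{q\in\mathcal P}\ \mathbb E^{\pi,p}\sum_{t\ge\sigma}\mathrm{KL}(p_{x_t}\|q_{x_t}).$$

We denote a minimizer by $q_\pi$.

GAMPS weights step $t$ by $\sum_{l\le t}\|\nabla\log\pi(a_l|s_l)\|$. This weight vanishes in a frozen prefix. If the score at the hand-over has norm at least $c_0>0$, the weight is at least $c_0$ from then on, and $c_0\varepsilon(\pi)^2$ is at most the weighted divergence of GAMPS. Nothing is required of $q_\pi$ before the hand-over or away from the trajectories of $\pi$.

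We allow importance sampling on a short *window*, made of the steps $\sigma\le t<\min\{\sigma+k,H\}$. The window can be ignored by setting $k=0$. Let $P_w^{\pi,q}$ be the law of the trajectory truncated at $s_{\min\{\sigma+k,H\}}$. The occupancy after the window is

$$\eta(x|z)=\tfrac1H P^{\pi,p}(x_t=x,\ t\ge\sigma+k\mid z),\qquad \eta(x)=\sum_z\lambda(z)\eta(x|z).$$

It determines the *concentrability* and the *memory* of $\pi$:

$$C^\pi=\max_x\frac{\eta(x)}{\mu(x)},\qquad I^\pi=\sum_{z,x}\lambda(z)\frac{\eta(x|z)^2}{\eta(x)}\le\sum_x\max_{z:\lambda(z)>0}\eta(x|z).$$

Throughout, $0/0=0$. The memory is at most the number of hand-over states, and it can be much smaller. For $k=1$, the Markov property gives $I^\pi\le\sum_s\max_z\Pr(s_{\sigma+1}=s|z)$.

For example, suppose that $\sigma$ is fixed and that $s_{\sigma+1}$ is a point of $[0,1]^{d_s}$ plus Gaussian noise of scale $\varsigma$, rounded to a grid. Then $I^\pi\le(1+1/(\varsigma\sqrt{2\pi}))^{d_s}$, however fine the grid is.

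We cannot compute $\eta$, but we can compute where two models go together. Given $q,q'$, run $\pi$ from $z$ with the sub-stochastic kernel $\min\{q,q'\}$, killing the run with the remaining probability. The *shared occupancy* is

$$m(x|z)=\tfrac1H\Pr(\text{the run is alive at time }t,\ x_t=x,\ t\ge\sigma+k).$$

For the analysis only, let $m^\circ(x|z)=m(x|z)\mathbb 1\{m(x|z)\le4\eta(x|z)\}$. We write $m(x)$ and $m^\circ(x)$ for the averages over $z\sim\lambda$.

**Theorem 3.2.** *Let $\varepsilon(\pi)\le\varepsilon$ and $q\in\mathcal P$. Let $m$ be the shared occupancy of $q_\pi$ and $q$. Set $e(x)=h^2(p_x,q_{\pi,x})$ and $g(x)=h^2(q_{\pi,x},q_x)$. Then $\sum_xm(x)e(x)\le3\varepsilon^2$, and*

$$\mathrm{TV}(P^{\pi,p},P^{\pi,q})\le\varepsilon+4H\varepsilon^2+2\sqrt2\,k\,h(P_w^{\pi,q_\pi},P_w^{\pi,q})+\sqrt2H\sum_xm^\circ(x)\sqrt{g(x)}.$$

*Proof Sketch.* The shared occupancy is dominated by the occupancy of $q_\pi$, which is close to the real one. Moreover, two coupled rollouts can first separate only at a pair that they share. ∎

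The shared occupancy is thus small enough that $q_\pi$ is accurate on it, and large enough to expose any competitor that matters. Computing it does not require knowing which of the two models is the good one.

## 4 Matched Model-based Policy Search

For each policy, MMPS discards the models that lose a pairwise comparison (Section 4.1) and evaluates the remaining ones on real prefixes (Section 4.2). It then selects a policy or estimates a gradient (Section 4.3). It takes as inputs upper bounds $\varepsilon\ge0$ and $C,I,W\ge1$, and a confidence level $\delta\in(0,1)$. We set $\ell=\log(7|\Pi||\mathcal P|/\delta)$.

### 4.1 Learning the Transition Model

Likelihoods are compared through $\psi(u,v)=(\sqrt u-\sqrt v)/(\sqrt u+\sqrt v)\in[-1,1]$, the function used in $\rho$-estimation (Baraud and Birgé 2018). Fix $\pi$ and an unordered pair $\{q,q'\}$.

**The window.** For the $i$-th of the first $n$ trajectories, let $\rho_i\le W$ be the product of the ratios $\pi/\pi_b$ over the window. Let $L_i(q)$ be the product of the probabilities $q(s_{t+1}|x_t)$ over the window. We set

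$$T^w(q,q')=\sum_{i=1}^n\frac{\rho_i}W\,\psi\big(L_i(q),L_i(q')\big).$$

For $k=0$, this statistic vanishes, $W=1$, and $\pi_b$ need not be known.

**The matching.** An *envelope* is a known function $\nu:\mathcal X\to(0,1]$ with $\nu(x)\ge\min\{1,n\mu(x)\}$. Let $V\ge\sum_x\nu(x)$. The choice $\nu\equiv1$ is always valid and gives $V=|\mathcal X|$. If $\mu\le B\nu_0$ for a known positive distribution $\nu_0$, one can take $V=nB$.

Let $z_1,\dots,z_n$ be the hand-over states of the first $n$ trajectories. Independently for each $i$ and $x$, *link* prefix $i$ to the pair $x$ with probability

$$\Lambda(z_i,x)=\min\Big\{1,\frac{R\,m(x|z_i)}{\nu(x)}\Big\},\qquad R=\frac{V+n/C}{n+I}.$$

Form the bipartite graph that joins prefix $i$ to logged transition $j$ whenever $i$ is linked to $x_j$. Give this edge the weight $h^2(q_{x_j},q'_{x_j})$. Choose a maximum-weight matching without looking at the next states $s_j'$, and let $\mathcal M$ be the set of matched transitions. We set

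$$T^m(q,q')=\sum_{j\in\mathcal M}\psi\big(q(s_j'|x_j),q'(s'_j|x_j)\big).$$

Each prefix vouches for at most one transition. This limits the influence of a pair that is frequent in the data but rare under $\pi$, without estimating either frequency.

**Lemma 4.1.** *In the setting of Theorem 3.2, build the graph for $\{q_\pi,q\}$. Let $Z$ and $Y$ be the maximum weights of a matching for the edge weights $g(x_j)$ and $e(x_j)$, respectively. Then $\mathbb EY\le3nR\varepsilon^2$. If moreover $C^\pi\le C$ and $I^\pi\le I$, then*

$$\Big(\sum_xm^\circ(x)\sqrt{g(x)}\Big)^2\le320\,\frac Cn\Big(1+\frac In\Big)\,\mathbb EZ.$$

Both statistics are antisymmetric in $(q,q')$. The set $\mathcal P_\pi$ of *surviving* models consists of those $q$ such that, for all $q'\in\mathcal P$,

$$T^w(q,q')\ge-32\big(n\varepsilon^2/W+\ell\big),\qquad T^m(q,q')\ge-32\big(5nR\varepsilon^2+14\ell\big).\tag{1}$$

### 4.2 Computing the Value

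Let $\widehat J(\pi,q)$ be the average, over the first $n$ prefixes, of the expected return when the prefix is continued with $\pi$ and $q$. The pessimistic value is $\underline J(\pi)=\min_{q\in\mathcal P_\pi}\widehat J(\pi,q)$. We set $\underline J(\pi)=0$ if no model survives.

### 4.3 Improving the Policy

MMPS returns a maximizer $\widehat\pi$ of $\underline J$. If a gradient is wanted at $\pi_\theta\in\Pi$, it takes any $q\in\mathcal P_{\pi_\theta}$ and averages $\mathbb E^{\pi_\theta,q}[r\Psi\mid\text{prefix}]$ over the same prefixes. We call this estimate $\widehat\nabla J(\theta)$.

> **Algorithm 1: Matched Model-based Policy Search**
>
> 1. For each $\pi\in\Pi$:
>    - For each pair $\{q,q'\}\subseteq\mathcal P$, compute $T^w$, draw the links, find the matching, and compute $T^m$.
>    - Keep the models that satisfy (1), and compute $\underline J(\pi)$.
> 2. Return $\widehat\pi\in\arg\max_\pi\underline J(\pi)$.

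## 5 Theoretical Analysis

We make two assumptions.

**Assumption 1.** Every $\pi\in\Pi$ satisfies $\varepsilon(\pi)\le\varepsilon$.

**Assumption 2.** The function $\nu$ is an envelope of mass at most $V$. On the window, every $\pi\in\Pi$ is absolutely continuous with respect to $\pi_b$, and the product of its importance ratios is at most $W$.

Assumption 1 allows a different model for each policy. Assumption 2 always holds with $k=0$ and $\nu\equiv1$. We call $\pi\in\Pi$ *covered* if $C^\pi\le C$ and $I^\pi\le I$. The other policies of $\Pi$ may leave the support of the data after the window.

**Theorem 5.1.** *Under Assumptions 1 and 2, let*

$$\Delta^2=\underbrace{\varepsilon^2\Big(1+\frac{CV}n\Big)}_{\text{approximation}}+\underbrace{\frac{(W+C)\ell}n}_{\text{estimation}}+\underbrace{\frac{CI\ell}{n^2}}_{\text{hand-over}}.$$

*With probability at least $1-\delta$, the following hold for every covered $\pi$.*

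*(a) The set $\mathcal P_\pi$ is nonempty, and $\mathrm{TV}(P^{\pi,p},P^{\pi,q})\le cH\Delta$ for all $q\in\mathcal P_\pi$.*

*(b) $J(\pi)-J(\widehat\pi)\le cH\Delta$.*

*(c) Suppose that $\pi=\pi_\theta$ and that, for a fixed $L^v$-norm with $v\in[1,\infty]$, $\|\Psi(\tau)\|\le G$ on all trajectories whose actions $\pi$ can take. Then $\|\widehat\nabla J(\theta)-\nabla J(\theta)\|\le cG(H\Delta+\sqrt{d/n})$.*

For $\varepsilon=0$, the volume $V$ disappears. For data of bounded density, the approximation term is $\varepsilon^2(1+CB)$, again with no dependence on the size of the state space. The hand-over term decays as $n^{-2}$, so it asks for only $\sqrt I$ trajectories. In the Gaussian example, this is of order $\varsigma^{-d_s/2}$, whereas a grid at the scale of the noise has order $\varsigma^{-d_s}$ cells.

We now show that the rate is optimal. Consider all problems with horizon $H$, window $k=0$ and $|\Pi|,|\mathcal P|\le2^L$ that satisfy both assumptions, and in which a best policy of $\Pi$ is covered. Let $\mathfrak R$ be the minimax value of $\mathbb E[\max_{\pi\in\Pi}J(\pi)-J(\widehat\pi)]$ over learners that return a policy of $\Pi$.

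**Theorem 5.2.** *Let $L\ge1$ be an integer, $C\ge16$, $V\ge8HL$, $1\le I\le V$, and $n\le\min\{CV,2^{H-8}\}$. Set*

$$\Delta_\star=\min\Bigg\{1,\sqrt{\frac{C(L+\varepsilon^2V)}n+\frac{CIL}{n^2}}\Bigg\}.$$

*Then*

$$\frac{c\,\Delta_\star}{H^2\log V}\le\mathfrak R\le c'H^{3/2}\Delta_\star.$$

*The lower bound holds even with two actions, a known uniform behavior policy, a fixed initial state, and every policy of $\Pi$ covered. It also holds for the $L^1$ error of gradient estimation, with $d\le L$ and $G=1/2$.*

The conditions on $n$ describe the regime in which models are needed. The batch is too small to tabulate the dynamics, and too small for importance sampling over the whole horizon.

## 6 Related Works

**Decision-aware model learning.** Value-aware losses (Farahmand, Barreto, and Nikovski 2017) and policy-aware losses (Abachi, Ghavamzadeh, and Farahmand 2020) tailor a model to its use. Dann, Mansour, and Mohri (2026) learn one simulator against all policies, with guarantees under coverage of all of them. Our problem comes from D'Oro et al. (2020). Their bound has an $N^{-1/4}$ estimation error for $N$ trajectories, with constants that depend on trajectory-wise weights and so suffer from the curse of horizon (Liu et al. 2018).

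**Batch learning with models.** Uehara and Sun (2022) obtain the rate $\sqrt{C\log|\mathcal P|/n}$ when $p\in\mathcal P$, and we borrow their pessimistic selection rule. With $\varepsilon=0$ and $I=1$, Theorem 5.1 gives this rate, with an extra $\log|\Pi|$, even if every model is wrong on most of the data.

The closest result is that of Dong et al. (2023), who also allow one model per policy. Their bound contains the error of a value-function class and the total variation error of an estimate of $\mu$. Making the latter small takes order $|\mathcal X|$ samples in general. We need neither object. When both are available, their dependence on the local error does not involve $C$ or $V$.

**Techniques.** Pairwise tournaments appear in Xie and Jiang (2021) and in van der Laan, Syrgkanis, and Kallus (2026). Fonteneau et al. (2013) assemble artificial trajectories from logged transitions, using each at most once. We have not seen the shared occupancy or the matching used to select models.

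Our lower bounds combine three known ideas. The first is the birthday argument of Ben-David and Urner (2012) for domain adaptation. The second is moment matching (Valiant and Valiant 2011; Wu and Yang 2019). The third is a re-randomizing action, in the spirit of Jia et al. (2024), which makes complete trajectories uninformative.

## 7 Hard Instances

Both families of instances are built on a *delay line*. In layers $1,\dots,H-1$, a state is a *cell* in $\mathcal U\cup\{\bot\}$. The actions are *keep* and *drop*, and $\pi_b$ is uniform.

- Layer $0$ has one state. Both actions lead to a cell drawn from a distribution $\lambda_1$.
- In layer $1$, *keep* preserves the cell and *drop* moves to $\bot$.
- In layers $2,\dots,H-2$, *keep* preserves the cell and *drop* redraws it from a distribution $\omega$.
- From cell $u$ of layer $H-1$, the terminal state is $1$ with probability $\frac12+y(u)$, and $0$ otherwise. This bit is the return, and $y(\bot)=0$.

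The policies of $\Pi$ are uniform in layer $0$, make a decision in layer $1$, and always *keep* afterwards. Redrawing provides coverage, but only a fraction $2^{2-H}$ of the behavior trajectories play *keep* all along the line.

### 7.1 Twin Cells

In the first family, each cell reached from layer $0$ has a twin with the opposite bias. The models are exact after the hand-over, but they do not say which twin the frozen layer selects. A return is informative only if the selected twin has been seen at some hand-over.

**Proposition 7.1.** *Let $H\ge4$, $C\ge16$, $V\ge8HL$ and $1\le I\le V$. For every $n$, and already for $\varepsilon=0$,*

$$\mathfrak R^2\ge c\min\Big\{1,\ \frac{2^HL}n,\ \frac{CL}n+\frac{CIL}{Hn^2}\Big\}.$$

In these instances, the approximation error of GAMPS is exactly zero. Hence, when the memory is large enough, no algorithm can avoid the exponential cost of trajectory-wise weights.

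### 7.2 Heavy Cells

In the second family, $\lambda_1$ is known and there are only two models. The good model errs on a few cells, which $\omega$ selects very often. The frequencies are arranged so that counting repetitions does not reveal which bias belongs to the majority of the cells.

**Proposition 7.2.** *Under the conditions of Theorem 5.2, and already for $I=L=1$,*

$$\mathfrak R\ge\frac{c}{H^2\log V}\min\Big\{1,\ \varepsilon\sqrt{CV/n}\Big\}.$$

Both propositions also hold for the $L^1$ error of gradient estimation.

## 8 Discussion and Conclusions

In this paper, we characterized the sample complexity of batch policy search with models that are accurate only downstream of the agent's decisions. Such models do remove the curse of horizon, without a density-ratio class. Their cost is the square root of the memory of the dynamics, together with a misspecification term governed by the volume of the data. Neither cost can be avoided.

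The upper and lower bounds differ by a polynomial in $H$ and a logarithm of $V$, and we claim optimality only for $k=0$ and $n\le CV$. MMPS needs upper bounds on the problem parameters, and it compares all pairs of models for every policy. Finding an efficient version for parametric classes remains open.

## A Proofs and Derivations

### A.1 Proofs of Section 3

**Proof of Theorem 3.2.** Define $\eta^*(x|z)$ like $\eta(x|z)$, with $q_\pi$ in place of $p$. For fixed $t$, the pair $(z,x_t)$, recorded when $t\ge\sigma+k$, is a function of the trajectory. By data processing, each layer contributes at most $2h^2(P^{\pi,p},P^{\pi,q_\pi})/H\le\varepsilon^2/H$ to the sum below. Therefore

$$\sum_{z,x}\lambda(z)\Big(\sqrt{\eta^*(x|z)}-\sqrt{\eta(x|z)}\Big)^2\le\varepsilon^2.\tag{2}$$

Since $\min\{q_\pi,q\}\le q_\pi$, we have $m\le\eta^*\le2\eta+2(\sqrt{\eta^*}-\sqrt\eta)^2$. Also, $e(x)\le\min\{1,\frac12\mathrm{KL}(p_x\|q_{\pi,x})\}$. Hence

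$$\sum_xm(x)e(x)\le\varepsilon^2/H+2\varepsilon^2\le3\varepsilon^2.$$

Wherever $m(x|z)>4\eta(x|z)$, we have $m\le\eta^*\le4(\sqrt{\eta^*}-\sqrt\eta)^2$. Thus (2) gives $\sum_x(m(x)-m^\circ(x))\le4\varepsilon^2$.

Now couple $P^{\pi,q_\pi}$ and $P^{\pi,q}$. Use the same prefix and, until the runs separate, the same actions and a maximal coupling of the next states. The probability that they first separate after the window is

$$H\sum_xm(x)\,\mathrm{TV}(q_{\pi,x},q_x)\le4H\varepsilon^2+\sqrt2H\sum_xm^\circ(x)\sqrt{g(x)}.$$

For $i<k$, the probability that they first separate at step $\sigma+i$ is at most $\mathbb E^{\pi,q_\pi}[\mathrm{TV}(q_{\pi,x_{\sigma+i}},q_{x_{\sigma+i}})]$, where the integrand is zero if $\sigma+i\ge H$.

This expectation is the total variation between two laws that follow $q_\pi$ up to $x_{\sigma+i}$ and then take one step of $q_\pi$ or of $q$. Each of them is within $\mathrm{TV}(P_w^{\pi,q_\pi},P_w^{\pi,q})$ of the law that follows $q$ throughout. So the window contributes at most $2k\,\mathrm{TV}(P_w^{\pi,q_\pi},P_w^{\pi,q})$.

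Adding $\mathrm{TV}(P^{\pi,p},P^{\pi,q_\pi})\le\varepsilon$ completes the proof. ∎

### A.2 Proofs of Section 4

We first record a fact about binomial variables.

**Lemma A.1.** *Let $A$ be binomial with mean $\alpha$. For an integer $j\ge1$, $\mathbb E\min\{A,j\}\ge\frac12\min\{\alpha,j\}$. For a real $y\ge0$, $\mathbb E\min\{A,y\}\ge\frac14\min\{y\min\{1,\alpha\},\alpha\}$.*

*Proof.* By lowering the success probability, we may assume $\alpha\le j$ in the first claim. It then follows from $\min\{A,j\}\ge A-A(A-1)/(2j)$ and $\mathbb EA(A-1)\le\alpha^2$.

For the second claim with $y\le1$, use $\min\{A,y\}=y\min\{A,1\}$. For $y>1$, use $j=\lfloor y\rfloor\ge y/2$. ∎

**Proof of Lemma 4.1.** The links are independent of the logged pairs, and $x$ is logged with probability at most $\nu(x)$. By Theorem 3.2,

$$\mathbb EY\le n\sum_{z,x}\lambda(z)\Lambda(z,x)\nu(x)e(x)\le nR\sum_xm(x)e(x)\le3nR\varepsilon^2.$$

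For the second claim, we exhibit a matching in a subgraph. Only pairs with $\eta(x)>0$ are considered.

*Step 1: thinning.* Since $\eta\le C\mu$, we can discard logged transitions independently so that each one is retained and located at $x$ with probability $\eta(x)/C$. Let $N(x)$ be the resulting counts, and set

$$\bar N(x)=n\eta(x)/C,\qquad\phi(x)=\min\{1,\bar N(x)\}.$$

Then $\Pr(N(x)\ge1)\le\phi(x)$. Similarly, discard links so that a prefix with hand-over state $z$ *marks* each $x$ independently with probability

$$\Lambda^\circ(z,x)=\min\Big\{1,\ \frac{R\,m^\circ(x|z)}{\nu(x)},\ \frac{m^\circ(x|z)}{2\phi(x)}\Big\}\le\Lambda(z,x).$$

Write $\Lambda^\circ(x)=\sum_z\lambda(z)\Lambda^\circ(z,x)$, and note that $\sum_x\Lambda^\circ(z,x)\phi(x)\le\frac12$. Pairs with $m^\circ(x)=0$ contribute nothing and are omitted below.

*Step 2: proposals.* A prefix *proposes* to $x$ if $x$ is the only pair that it marks and that has a positive count. Let $A(x)$ be the number of proposals to $x$. Each prefix proposes at most once, so

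$$Z\ge\sum_xg(x)\min\{A(x),N(x)\}.$$

Given all the counts, and if $N(x)\ge1$, the variable $A(x)$ is binomial with $n$ trials. Its success probability $\alpha(x)$ satisfies

$$\Lambda^\circ(x)\ge\alpha(x)\ge\sum_z\lambda(z)\Lambda^\circ(z,x)\Big(1-\sum_{x'\ne x}\Lambda^\circ(z,x')\mathbb 1\{N(x')\ge1\}\Big).\tag{3}$$

Let $D_x=\min\{n\Lambda^\circ(x),N(x)\}$. By Lemma A.1,

$$\mathbb E\big[\min\{A(x),N(x)\}\mid N\big]\ge\tfrac12\min\{n\alpha(x),N(x)\}\ge\frac{\alpha(x)}{2\Lambda^\circ(x)}D_x.$$

Conditioning on $N(x')=0$ increases $N(x)$ stochastically, and $D_x$ is nondecreasing in $N(x)$. Hence $\mathbb E[D_x\mathbb 1\{N(x')\ge1\}]\le\phi(x')\,\mathbb ED_x$. Inserting this in (3) and applying Lemma A.1 again gives

$$\mathbb E\min\{A(x),N(x)\}\ge\tfrac14\mathbb ED_x\ge\tfrac1{16}f(x),\qquad f(x)=\min\{n\Lambda^\circ(x)\phi(x),\bar N(x)\}.$$

*Step 3: Cauchy–Schwarz.* It follows that

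$$\Big(\sum_xm^\circ(x)\sqrt{g(x)}\Big)^2\le16\,\mathbb EZ\sum_x\frac{m^\circ(x)^2}{f(x)}.\tag{4}$$

Since $m^\circ\le4\eta$, we have $\sum_xm^\circ(x)^2/\bar N(x)\le4C/n$. For the other term in $f$, Cauchy–Schwarz over $z$ gives

$$\frac{m^\circ(x)^2}{\Lambda^\circ(x)}\le\sum_z\lambda(z)\frac{m^\circ(x|z)^2}{\Lambda^\circ(z,x)}\le\sum_z\lambda(z)m^\circ(x|z)^2+\frac{m^\circ(x)\nu(x)}R+2m^\circ(x)\phi(x).$$

Divide by $\phi(x)$ and sum over $x$. Using $1/\phi(x)\le1+C/(n\eta(x))$, $m^\circ\le4\eta$ and $\nu\le1$, we obtain

$$\sum_x\frac{m^\circ(x)^2}{\Lambda^\circ(x)\phi(x)}\le1+\frac{16CI}n+\frac{1+4CV/n}R+2.$$

By the choice of $R$, we have $(1+4CV/n)/R\le4C(1+I/n)$. Altogether, $\sum_xm^\circ(x)^2/f(x)\le20\frac Cn(1+\frac In)$. The claim follows from (4). ∎

### A.3 Proofs of Section 5

The next lemma is a version of the moment bounds used in $\rho$-estimation.

**Lemma A.2.** *Let $P,Q,Q'$ be distributions on a finite set. Let $e=h^2(P,Q)$, $g=h^2(Q,Q')$, and $\psi=\psi(Q(\cdot),Q'(\cdot))$. Then*

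$$\mathbb E_P\big[-\psi/32+\psi^2/1024\big]\le e-g/256.$$

*Proof.* Put $u=\sqrt Q+\sqrt{Q'}$ and $v=\sqrt Q-\sqrt{Q'}$. Then $\sum uv=0$, $\sum v^2=2g$, and $|v|\le u$. Therefore

$$\mathbb E_Q\psi=\tfrac14\sum\big(uv+2v^2+v^3/u\big)\ge g/2,\qquad\mathbb E_Q\psi^2\le\sum v^2=2g.$$

Write $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$. By Cauchy–Schwarz,

$$\mathbb E_P\psi\ge g/2-2e-4\sqrt{eg}\ge g/4-18e.$$

From $P\le2Q+2(\sqrt P-\sqrt Q)^2$, we also get $\mathbb E_P\psi^2\le4g+4e$. The two bounds give the claim. ∎

We use the following case of the inequality of McDiarmid and Reed (2006). Let $S\ge0$ be a function of independent variables. Suppose there are functions $S_i$, not depending on the $i$-th variable, with $0\le S-S_i\le1$ and $\sum_i(S-S_i)\le2S$. Then each of the events $S-\mathbb ES\ge t$ and $S-\mathbb ES\le-t$ has probability at most $\exp(-t^2/(4\mathbb ES+4t))$. In particular, each of the bounds

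$$S\le\tfrac32\mathbb ES+12\ell,\qquad S\ge\tfrac12\mathbb ES-12\ell\tag{5}$$

fails with probability at most $\exp(-\ell)$.

This applies to $Y$ and $Z$. The independent variables are the $n$ hand-over states with their links, and the $n$ logged pairs. Let $S_i$ be the optimal weight after deleting vertex $i$. Then $S-S_i$ is at most the weight of the edge covering $i$ in a fixed optimal matching, and each edge has two endpoints.

**Proof of Theorem 5.1.** We may assume $\varepsilon\le1$, since otherwise the error bounds are trivial.

*The two comparisons.* Fix any $\pi\in\Pi$ and $q\in\mathcal P$, and consider the pair $\{q_\pi,q\}$. Given the graph and the logged pairs, the next states $s_j'$ are independent with laws $p_{x_j}$. By Lemma A.2 and the inequality $\exp(-y)\le1-y+y^2$ for $|y|\le1$,

$$\mathbb E\exp\Big(-\frac{T^m(q_\pi,q)}{32}+\frac Z{256}-\sum_{j\in\mathcal M}e(x_j)\Big)\le1.$$

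Moreover, $\sum_{j\in\mathcal M}e(x_j)\le Y$. By Markov's inequality, (5) and Lemma 4.1, with probability at least $1-3\exp(-\ell)$,

$$\frac{T^m(q_\pi,q)}{32}\ge\frac{\mathbb EZ}{512}-\big(5nR\varepsilon^2+14\ell\big).\tag{6}$$

For the window, let $g_w=h^2(P_w^{\pi,q_\pi},P_w^{\pi,q})$. The prefix and policy factors cancel in $\psi$, so Lemma A.2 applies to the three window laws, with $e\le\varepsilon^2$. Since $(\rho_i/W)^2\le\rho_i/W$, a change of measure gives

$$\mathbb E\exp\Big(-\frac{\rho_i}{32W}\psi\big(L_i(q_\pi),L_i(q)\big)\Big)\le1+\frac{\varepsilon^2-g_w/256}W.$$

Hence, with probability at least $1-\exp(-\ell)$,

$$\frac{T^w(q_\pi,q)}{32}\ge\frac{n\,g_w}{256W}-\Big(\frac{n\varepsilon^2}W+\ell\Big).\tag{7}$$

*The averages over prefixes.* By Hoeffding's inequality, $\widehat J(\pi,q)$ is within $\sqrt{\ell/(2n)}$ of $\mathbb E^{\pi,q}r$, except with probability $2\exp(-\ell)$.

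In the setting of (c), the gradient estimate for $q$ is an average of independent vectors of norm at most $G$, with mean $\mathbb E^{\pi,q}[r\Psi]$. By comparison with the Euclidean norm, its expected deviation is at most $G\sqrt{d/n}$. By the bounded-differences inequality, its deviation is at most $G\sqrt{d/n}+G\sqrt{2\ell/n}$, except with probability $\exp(-\ell)$.

By the definition of $\ell$, all these events hold simultaneously for all $(\pi,q)$ with probability at least $1-\delta$. We work on this event.

*(a)* Inequalities (6) and (7) show that $q_\pi\in\mathcal P_\pi$ for every $\pi\in\Pi$, covered or not. If $q\in\mathcal P_\pi$, then (1), antisymmetry, (6) and (7) give

$$\mathbb EZ\le1024\big(5nR\varepsilon^2+14\ell\big),\qquad g_w\le512\big(\varepsilon^2+W\ell/n\big).$$

Note that $nR\cdot\frac Cn(1+\frac In)=1+CV/n$. So, for covered $\pi$, Lemma 4.1 yields $\sum_xm^\circ(x)\sqrt{g(x)}\le c\Delta$. Theorem 3.2 then gives (a).

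*(b)* Since $q_{\widehat\pi}$ survives for $\widehat\pi$,

$$J(\widehat\pi)\ge\underline J(\widehat\pi)-\varepsilon-\sqrt{\ell/(2n)}.$$

For covered $\pi$, part (a) gives

$$\underline J(\widehat\pi)\ge\underline J(\pi)\ge J(\pi)-cH\Delta-\sqrt{\ell/(2n)}.$$

Combining the two inequalities proves (b).

*(c)* We have $\|\mathbb E^{\pi,q}[r\Psi]-\nabla J(\theta)\|\le2G\,\mathrm{TV}(P^{\pi,p},P^{\pi,q})$. It remains to apply (a) and add the deviation bounded above. ∎

**Proof of Theorem 5.2.** For the upper bound, apply Theorem 5.1 with $k=0$, $W=1$ and $\delta=1/(2n)$. Since $n\le2^{H-8}$, we have $\ell\le cHL$. Since $n\le CV$, we have $\varepsilon^2\le C\varepsilon^2V/n$. The failure event contributes at most $1/(2n)\le\Delta_\star$, and the regret never exceeds one.

The lower bound is the larger of the bounds in Propositions 7.1 and 7.2. ∎

### A.4 Proofs of Section 7

A delay line has at most $2H(|\mathcal U|+1)$ pairs. Hence $\nu\equiv1$ is an envelope of mass at most $V$ whenever $|\mathcal U|\le V/(4H)$ and $V\ge4H$.

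Every policy that we consider has $C^\pi\le C$, provided that $C\ge16$ and

$$\omega(\bot)\ge\tfrac12,\qquad\omega(u)\ge4\lambda_1(u)/C\quad\text{for all }u\in\mathcal U.\tag{8}$$

Indeed, in layers $0$ and $1$ the density ratio is at most $2$. Under $\pi_b$, the cell has law $\frac12\lambda_1+\frac12\delta_\bot$ in layer $2$, and law at least $\frac12\omega$ in later layers. The action *keep* then has probability $\frac12$. Under $\pi$, a cell $u\in\mathcal U$ has probability at most $\lambda_1(u)$.

**Proof of Proposition 7.1.** First suppose $I\ge L$. Let $K=\lfloor\min\{I,V/(8H)\}/L\rfloor\ge1$, so that $I/(16H)\le LK\le I$.

*The instances.* Let $\mathcal U=[L]\times[K]\times\{\pm1\}$, and call the first coordinate the *block*. Draw independent uniform signs $b_j$ and $\xi_{ji}$. Let $\lambda_1$ be uniform on the cells $(j,i,\xi_{ji})$. For $\alpha\in(0,\frac14]$ to be chosen, set

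$$\omega(j,i,v)=\frac4{CLK},\qquad y(j,i,v)=\alpha\,b_j\,v\,\xi_{ji}.$$

The remaining mass of $\omega$ is on $\bot$, so (8) holds. Let $F$ consist of layers $1,\dots,H-1$. There are $LK$ hand-over states, so $I^\pi\le I$.

The class $\Pi$ contains the $2^L$ policies that choose *keep* or *drop* in layer $1$ according to the block. The class $\mathcal P$ has one model $q_b$ for each $b\in\{\pm1\}^L$. This model has a fixed arbitrary transition in layer $0$, the true transitions in layers $1,\dots,H-2$, and bias $\alpha b_j$ on all of block $j$.

Neither class depends on the hidden signs. After the hand-over, the policies visit only $\bot$ and the cells $(j,i,\xi_{ji})$, where $q_b$ is exact. Thus $\varepsilon=0$. Each block on which the decision disagrees with $b_j$ costs $\alpha/L$.

*The information about one sign.* Let $N=2n$ and fix $j$. Let $\mathcal I$ be the set of $i$ such that some trajectory has first two cell coordinates $(j,i)$ in layer $1$. Reveal to the learner:

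- all trajectories up to layer $H-1$;
- all the signs of the other blocks;
- the sign $\xi_{ji}$ for $i\in\mathcal I$, and the product $b_j\xi_{ji}$ for $i\notin\mathcal I$.

The joint law of these variables does not depend on $b_j$. Given them, the returns are independent. The law of a return depends on $b_j$ only if the last cell is $(j,i,\pm1)$ with $i\in\mathcal I$. Each such return contributes a divergence of at most $16\alpha^2$.

A trajectory ends in such a cell in one of two ways. It may keep its first cell throughout, or its last cell may be a draw from $\omega$, which is independent of $\mathcal I$. Since $\mathbb E|\mathcal I|\le\min\{K,N/L\}$, the expected number of such trajectories is at most

$$M=\frac NL\Big(2^{2-H}+\frac8C\min\Big\{1,\frac N{LK}\Big\}\Big).$$

Choose $\alpha^2=\min\{1/16,1/(32M)\}$. The divergence between the cases $b_j=1$ and $b_j=-1$ is then at most $\frac12$. By Pinsker's inequality, every guess of $b_j$ is wrong with probability at least $\frac14$. The expected regret is therefore at least $\alpha/4$, which is the stated bound.

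*The case $I<L$.* Take $K=1$ and $\xi\equiv1$. Add layer $0$ to $F$, and give all models the true $\lambda_1$. There is now one hand-over state, so $I^\pi\le1$. The same argument applies with $\mathcal I=\{1\}$ and with $\min\{1,N/(LK)\}$ replaced by $1$. This suffices, because $I<L$ implies $\min\{1,CL/n+CIL/n^2\}\le2\min\{1,CL/n\}$.

*Gradients.* Let the policy play *keep* in block $j$ of layer $1$ with probability $1/(1+\exp(-\theta_j))$. At $\theta=0$, we have $\|\Psi\|_1=\frac12$ and $\partial_jJ=\alpha b_j/(4L)$. An estimate of the gradient provides a guess of each $b_j$. Its expected $L^1$ error is therefore at least $\alpha/16$. ∎

**Proof of Proposition 7.2.** Assume $\varepsilon>0$. Set

$$K=\Big\lfloor\frac V{4H}\Big\rfloor,\qquad D=\lceil\log_2(50K)\rceil,\qquad N=2nH,\qquad\Theta=\frac{CK}{ND},$$

$$\beta=\min\Big\{\frac1{50D},\ \frac\Theta{10^6},\ \frac{\varepsilon\sqrt\Theta}{480}\Big\},\qquad\kappa=\frac{2304\,\beta}\Theta.$$

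Then $\kappa\le1/400$ and $100\beta\kappa\le\varepsilon^2$. Since $\Theta\ge CV/(16nH^2D)$ and $n\le CV$, we have

$$\beta\ge\frac c{H^2\log V}\min\big\{1,\varepsilon\sqrt{CV/n}\big\}.$$

It therefore suffices to prove a lower bound of order $\beta$.

*A distribution with vanishing moments.* For $j=0,\dots,2D-1$, let

$$a_j=1+\frac{D^2}\kappa\Big(1-\cos\frac{\pi j}D\Big).$$

Let $(w,\chi)=(a_j,(-1)^j)$ with probability proportional to $1/a_j$. We have $a_0=1$ and $2\min\{j,2D-j\}^2/\kappa\le a_j\le3D^2/\kappa$. Thus $\sum_{j\ne0}1/a_j\le2\kappa$, which gives

$$\Pr(\chi=-1)\le2\kappa,\qquad\mathbb Ew\le2D.$$

For $1\le i\le D$, the quantity $a_j^{i-1}$ is a trigonometric polynomial of degree less than $D$ in $\pi j/D$. Its alternating sum over $j$ vanishes. Hence

$$\mathbb E[\chi w^i]=0\qquad\text{for }1\le i\le D.\tag{9}$$

*The instances.* Let $\mathcal U=[K]$. Let $\lambda_1$ put mass $\beta/K$ on each $u\in\mathcal U$ and mass $1-\beta$ on $\bot$. Draw a uniform sign $b$ and independent copies $(w_u,\chi_u)$ of $(w,\chi)$. Set $y(u)=b\chi_u/4$. Let $\omega$ be proportional to $w_u$ on $\mathcal U$ and to $w_\bot=CK/(8\beta)$ on $\bot$.

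Let $F$ contain all non-terminal states, so that $I^\pi\le1$. The two policies play *keep* or *drop* in layer $1$. The two models $q_\pm$ have bias $\pm\frac14$ on all of $\mathcal U$, and a fixed arbitrary redrawing law that the policies never use. Otherwise they agree with $p$.

Call an instance *admissible* if $\sum_{u\in\mathcal U}w_u\le w_\bot$ and at most a fraction $100\kappa$ of the cells have $\chi_u=-1$. By Markov's inequality, each condition fails with probability at most $0.02$. An admissible instance has the following properties.

- Condition (8) holds.
- The model $q_b$ has squared local error at most $100\beta\kappa\cdot\frac12\log3\le\varepsilon^2$.
- The average of the $\chi_u$ is at least $\frac12$. A decision that disagrees with $b$ therefore costs at least $\beta/8$.

*Reduction to counts.* Except with probability $2n\cdot2^{2-H}\le1/32$, no trajectory plays *keep* in all of layers $1,\dots,H-2$. Outside this event, each last cell is $\bot$ or a draw from $\omega$. The batch can then be simulated, without using the hidden variables, from $N$ independent draws from $\omega$ in which each $u\in\mathcal U$ carries the tag $b\chi_u$.

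Let $t=8N/w_\bot$. Replace the $N$ draws by a Poisson number of draws, so that the cells have independent counts $n_u\sim\mathrm{Poi}(tw_u)$ and $n_\bot\sim\mathrm{Poi}(8N)$. There are at least $N$ draws except with probability $0.01$, and their order is uniformly random given the counts. The count $n_\bot$ is uninformative. For each $u\in\mathcal U$, independently given $b$, the learner sees $n_u$, together with the tag if $n_u\ge1$.

*Indistinguishability.* For one cell, the total variation between the cases $b=1$ and $b=-1$ is

$$\sum_{j\ge1}\Big|\mathbb E\Big[\chi\exp(-tw)\frac{(tw)^j}{j!}\Big]\Big|\le\sum_{i>D}\frac{(2t\max_ja_j)^i}{i!}\le\sum_{i>D}\frac{(D/6)^i}{i!}\le2^{-D}.$$

The first inequality follows by expanding the exponential and using (9). The second uses $2t\cdot3D^2/\kappa=D/6$. The third uses $i!\ge(i/\mathrm e)^i$. Summing over the cells gives at most $K2^{-D}\le0.02$.

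The two laws of the batch are therefore within $2(1/32+0.01)+0.02<0.11$ in total variation. Every guess of $b$ is wrong with probability at least $0.44$. It is wrong on an admissible instance with probability at least $0.4$. Hence some admissible instance has expected regret at least $\beta/20$.

Finally, use one logistic parameter for the decision in layer $1$. On an admissible instance, the derivative at zero has sign $b$ and magnitude at least $\beta/32$. The same argument bounds the expected gradient error from below by $\beta/80$. ∎
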